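\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\sign}{sign}

\title{Beyond Gaussian Matrices: The Cost of Accuracy in Binary Compressive Sampling with Sparse and Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many binary measurements $\sign(Ax)$ are needed to recover every signal of a structured class to accuracy $\eps$, when the matrix $A$ may be designed freely but not adaptively. For $s$-sparse unit vectors in $\R^n$, the best known upper bound multiplies $\log n$ by $1/\eps$, while the best known lower bound adds them. We prove that for every fixed $s$ the costs of dimension and accuracy add: $2^{\mathcal O(s)}\log n+C(s,\eps)$ measurements suffice. For every fixed $\gamma>0$, so do $2^{\mathcal O(s)}\eps^{-\gamma}\log n+\mathrm{poly}(1/\eps)$ measurements. In contrast, every matrix with i.i.d.\ entries needs $\Omega(\eps^{-1}\log n)$ rows. For generative priors the answer is the opposite. We construct an $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$ for which every matrix needs $\Omega(\frac k\eps\log\frac{Lr}{\eps})$ rows, which matches the known bound for Gaussian matrices.
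\end{abstract}

\section{Introduction}
In compressive sensing, the number of measurements is governed by the complexity of a signal class and only weakly by the ambient dimension. In 1-bit compressive sensing (1-bit CS) \cite{BB08}, only the sign of each linear measurement is kept. Recovery is then approximate, and the number of measurements depends on both the complexity of the class and the accuracy $\eps$. For Gaussian matrices these two costs multiply. It has been open, for sparse signals and for generative priors, whether this product is intrinsic to binary measurements or can be avoided by a better matrix.

\subsection{Related work}
For $s$-sparse unit vectors, a Gaussian matrix with $\mathcal O(\frac s\eps\log\frac{en}{s\eps})$ rows allows all signals to be recovered to accuracy $\eps$, even by an efficient algorithm \cite{JLBB13,MM22}. For arbitrary matrices, the best known lower bound is $\Omega(s\log\frac ns+\frac s\eps)$ \cite{JLBB13,ABK17}. Acharya, Bhattacharyya and Kamath \cite[Open Problem 2]{ABK17} asked for the correct order.

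Additive upper bounds, of the form $\widetilde{\mathcal O}(\mathrm{poly}(s)\log n+s/\eps)$, were stated in \cite{GNJN13,ABK17}. Both schemes find the support first and then use Gaussian rows. Flodin, Gandikota and Mazumdar \cite[Remarks 1 and 2]{FGM19} report that both statements are in error, as their authors confirmed, and they withdraw similar statements of their own. The Gaussian rows must work for every support, and this restores the factor $\log n$. To our knowledge, no valid upper bound has avoided the term $\eps^{-1}\log n$. The recent lower bounds of \cite{CMY26} concern approximately sparse signals and random matrices.

Generative priors were introduced into compressive sensing in \cite{BJPD17}, and lower bounds for linear measurements were given in \cite{KKP19,LS20}. Our starting point is the work of Jiao, Li, Liu, Lu and Yang \cite{JLLLY21}. They bound the error of a least squares decoder by $\mathcal O(\sqrt{k\log(Ln)/m})$ for Gaussian binary measurements with noise and sign flips. Without noise, Liu, Gomes, Tiwari and Scarlett \cite{LGTS20} showed that $\mathcal O(\frac k\eps\log\frac{Lr}{\eps^2})$ Gaussian rows suffice, and that every matrix needs $\Omega(k\log(Lr)+\frac k\eps)$ rows for some generator. They left open whether an additive upper bound is possible for general generators. Bounds in terms of covering numbers of a prior distribution appear in \cite{MWL26}.

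\subsection{Notation and Setup}
Write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathcal S^{n-1}$ for the unit sphere and $\mathcal B_2^k(r)$ for the ball of radius $r$ in $\R^k$. The set of $s$-sparse vectors in $\mathcal S^{n-1}$ is $\Sigma_s^n$, and $1_U$ is the indicator of $U$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $C_s\ge2$ denotes a constant depending only on $s$. Their values may change from line to line.

We study the noiseless model
\[
y=\sign(Ax),\qquad A\in\R^{m\times n},\quad x\in X\subseteq\mathcal S^{n-1},
\]
with $\sign(0)=1$. The matrix may depend on $X$ and $\eps$, but not on $x$.

\begin{definition}
A matrix $A$ is \emph{$\eps$-accurate} for $X$ if $\|x-x'\|\le\eps$ whenever $x,x'\in X$ and $\sign(Ax)=\sign(Ax')$. The least number of rows of such a matrix is $m^*(X,\eps)$.
\end{definition}

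For an $\eps$-accurate matrix, any point of $X$ consistent with $y$ is an estimate with error at most $\eps$. Conversely, if some decoder has error at most $\eps/2$ on all of $X$, then $A$ is $\eps$-accurate.

\subsection{Contributions}
\begin{itemize}
\item[(1)] We prove that $m^*(\Sigma_s^n,\eps)\le 2^{Cs}\log n+C(s,\eps)$. The coefficient of $\log n$ does not depend on the accuracy. In particular, there is no general lower bound of order $\frac s\eps\log\frac ns$.
\item[(2)] The same construction makes the additive term polynomial in $1/\eps$, at the price of an arbitrarily small power of $1/\eps$ in front of $\log n$. No matrix with i.i.d.\ entries attains either bound.
\item[(3)] We show that the worst-case sample complexity of Lipschitz generative priors, over all matrices, is $\Theta(\frac k\eps\log\frac{Lr}\eps)$ when $Lr\ge C$ and $(Lr)^{-k/8}\le\eps\le c$. This closes the gap of \cite{LGTS20} in that range.
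\end{itemize}
Result (1) settles the dependence on $\eps$ in the problem of \cite{ABK17} for fixed $s$ and $n\to\infty$. It does not settle that problem for large $s$. Our bounds improve on Gaussian matrices only when $s=\mathcal O(\log(1/\eps))$ and $n$ is very large.

Section 2 treats sparse signals, Section 3 treats generative priors, and Section 4 states what remains open.

\section{Analysis of the Sparse Prior}
\begin{theorem}\label{main}
Let $s\ge2$, $n\ge2s$ and $\eps\in(0,1)$. For every integer $h\ge1$,
\[
m^*(\Sigma_s^n,\eps)\le 2^{Cs}\,C_s^{\,h-1}\log n+\exp\!\big(C_s\,h\,\eps^{-C_s/h}\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
For the same $s,n,\eps$,
\[
m^*(\Sigma_s^n,\eps)\le 2^{Cs}\log n+\exp(C_s\eps^{-C_s}).
\]
Moreover, for each $\gamma>0$ there is $C'=C'(s,\gamma)$ such that
\[
m^*(\Sigma_s^n,\eps)\le 2^{Cs}\eps^{-\gamma}\log n+C'\eps^{-C'}.
\]
\end{corollary}
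\begin{proof}
For the first bound take $h=1$. For the second take $h=1+\lfloor\gamma\log(1/\eps)/\log C_s\rfloor$. Then $C_s^{h-1}\le\eps^{-\gamma}$ and $\eps^{-C_s/h}\le C_s^{C_s/\gamma}$.
\end{proof}

Here is the idea for $h=1$. To separate two nearby signals, a row needs finely tuned coefficients on their support. We give each column a binary word written on a grid with many directions, and we store a different tuning in each direction. A row reads a small window of the word and combines one term from each direction. At the layer in direction $t$ where some columns begin to differ, all their terms agree except the one for $t$. Hence the same rows serve all tunings, and the accuracy affects only the number of directions.

Meeting many requirements with one code, by looking at extreme positions where two words differ, is an idea from the work of Gargano, K\"orner and Vaccaro on Sperner capacities \cite{GKV94}. Their requirements concern pairs of words. Here $2s$ columns act together, and their real coefficients can cancel. Lemma \ref{code} lets us control all these columns on a few layers, and Lemma \ref{growth} handles the cancellations.

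\subsection{A code that is good on every layer}
Let $Z=\mathbb Z_\ell^N$ and $M=\ell^N$, and let $e_1,\dots,e_N$ be the unit vectors of $Z$. A \emph{subcube} is a set $\{\omega:\omega_t=z_t\text{ for all }t\in J\}$. It is \emph{$\alpha$-random} if each $t\in[N]$ is put in $J$ independently with probability $\alpha$, and $z$ is uniform. A \emph{layer} is a set $\Lambda(t,p)=\{\omega:\omega_t=p\}$, and $t$ is its \emph{direction}.

An $\alpha$-random subcube $\Gamma$ lies in $\Lambda(t,p)$ with probability $\alpha/\ell$. Given this event, $\Gamma$ and $\Gamma+e_t$ are $\alpha$-random subcubes of $\Lambda(t,p)$ and $\Lambda(t,p+1)$ respectively, where each layer is viewed as $\mathbb Z_\ell^{N-1}$.

\begin{lemma}\label{cube}
Let $E\subseteq\mathbb Z_\ell^N$ have density $\mu>0$.
\begin{itemize}
\item[(i)] A $\frac12$-random subcube meets $E$ with probability at least $\sqrt\mu$.
\item[(ii)] An $\alpha$-random subcube misses $E$ with probability at most $\alpha/\mu$.
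\item[(iii)] At most $\ell/\mu$ layers miss $E$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Given $J$, the probability is the density $\mu_J$ of the projection of $E$ on the coordinates in $J$. Since $\mu_J\mu_{J^c}\ge\mu$, we have $(\mu_J+\mu_{J^c})/2\ge\sqrt\mu$. Average over $J$.

(ii) Expand $1_E=\sum_\chi\hat f(\chi)\chi$ in characters. Averaging over the subcube retains exactly the characters that depend only on coordinates in $J$. A nontrivial character is retained with probability at most $\alpha$. By Parseval's identity, the density of $E$ in the subcube has mean $\mu$ and variance at most $\alpha\mu$. Apply Chebyshev's inequality.

(iii) Suppose that a fraction $f_t$ of the layers in direction $t$ miss $E$. Then $\mu\le\prod_t(1-f_t)$, so $\sum_tf_t\le\log(1/\mu)\le1/\mu$.
\end{proof}

Fix $\kappa=10^{-6}$. The next lemma uses random parity checks, as in Gallager's codes \cite{Gal62}, placed so that each check lies in many layers.

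\begin{lemma}\label{code}
Let $N\ge10$ and $\ell\ge4N$. There is a linear code $\mathcal C\subseteq\F^Z$ of dimension at least $M/4$ with the following properties.
\begin{itemize}
\item[(i)] Every codeword vanishes on $\Lambda(t,0)$ for every $t$.
\item[(ii)] Let $\Lambda$ be a layer or all of $Z$. Every codeword either vanishes on $\Lambda$ or is nonzero at $\kappa|\Lambda|$ or more of its points.
\end{itemize}
\end{lemma}
\begin{proof}
Property (i) amounts to at most $NM/\ell\le M/4$ linear conditions. Add $\lfloor M/2\rfloor\ge M/3$ independent random checks. Each is a uniformly random linear form in the bits of a $\frac12$-random subcube. The dimension is then at least $M/4$.

Fix $\Lambda$ and a word $v\in\F^\Lambda$ of relative weight $\mu\in(0,\kappa)$. By Lemma \ref{cube}(i), a given check is supported in $\Lambda$ and violated by $v$ with probability at least $\sqrt\mu|\Lambda|/(4M)$. So $v$ is the restriction of a codeword with probability at most $\exp(-\sqrt\mu|\Lambda|/12)$. The number of words of this weight is at most
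\[
\exp\big(\mu|\Lambda|\log(e/\mu)\big)\le\exp(\sqrt\mu|\Lambda|/24),
\]
by the choice of $\kappa$. Also $\sqrt\mu|\Lambda|\ge\sqrt{|\Lambda|}\ge M^{1/4}$. There are at most $M^2$ choices of $\Lambda$ and $\mu$. Hence (ii) fails with probability at most $M^2\exp(-M^{1/4}/24)$, which is less than $1$ because $M\ge40^{10}$.
\end{proof}

We will use the tensor power $\mathcal C^{\otimes R}$, which has dimension at least $(M/4)^R$. Its words are functions of $(\omega^1,\dots,\omega^R)\in Z^R$, and fixing all components but one gives a word of $\mathcal C$. A \emph{witness} for two words is a point at which they differ. Lemma \ref{code}(ii), applied to their difference, shows that witnesses can be moved:
\begin{quote}
$(*)$ Let $\Lambda$ be a layer or all of $Z$, and suppose that the $i$th component of a witness lies in $\Lambda$. Then this component can be replaced by any point of a set of density at least $\kappa$ in $\Lambda$, and the result is again a witness.
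\end{quote}

\subsection{Two signals and partitions of their support}
Put $K=2s$ and define the scales
\[
\delta_1=\frac{\eps}{10K^2},\qquad\delta_{\nu+1}=\delta_\nu^6,\qquad\Delta=\{\delta_\nu:1\le\nu\le4^K+1\}.
\]
In this subsection $x,x'$ are unit vectors in $\R^K$. For $U,V\subseteq[K]$ set
\[
\xi(U)=\Big(\sum_{j\in U}x_j,\ \sum_{j\in U}x_j'\Big)\in\R^2,\qquad[U,V]=\det(\xi(U),\xi(V)).
\]
Note that $\|\xi(U)\|\le\sqrt{2K}\le K$. The numbers $|[U,V]|$ take at most $4^K$ values, so there is $\delta\in\Delta$ such that
\begin{equation}\label{gap}
|[U,V]|\ge\delta\quad\text{or}\quad|[U,V]|\le\delta^6\qquad\text{for all }U,V\subseteq[K].
\end{equation}
Fix this $\delta$. Call $U,V$ \emph{transversal} if $|[U,V]|\ge\delta$. Call a partition of $[K]$ \emph{rich} if two of its classes are transversal. By bilinearity, \eqref{gap} and $K^2\delta^6<\delta$, every refinement of a rich partition is rich.

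\begin{lemma}\label{growth}
Let $\Pi^+$ be a rich refinement of a partition $\Pi^-$ that is not rich. Then there are transversal classes $U,V\in\Pi^+$ such that the class $P\in\Pi^-$ containing $U$ satisfies one of
\[
\text{\rm(M)}\quad V\subseteq P;\qquad\qquad\text{\rm(A)}\quad V\cap P=\emptyset\ \text{ and }\ \|\xi(P)\|\le\delta^4.
\]
\end{lemma}
\begin{proof}
Suppose that no transversal pair satisfies (M). Take transversal $U,V\in\Pi^+$, contained in distinct classes $P,Q\in\Pi^-$ respectively. No two classes of $\Pi^+$ inside $P$ are transversal, so $|[P,U]|\le K\delta^6<\delta$. The same holds for $[Q,V]$. By \eqref{gap}, each of $|[P,U]|$, $|[Q,V]|$ and $|[P,Q]|$ is at most $\delta^6$. The Pl\"ucker identity
\[
[P,Q][U,V]-[P,U][Q,V]+[P,V][Q,U]=0
\]
gives $|[P,V][Q,U]|\le K^2\delta^6+\delta^{12}<\delta^2$. After exchanging $(P,U)$ with $(Q,V)$ if necessary, we have $|[P,V]|<\delta$, and hence $|[P,V]|\le\delta^6$. Cramer's rule reads
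\[
[U,V]\,\xi(P)=[P,V]\,\xi(U)+[U,P]\,\xi(V).
\]
Therefore $\|\xi(P)\|\le2K\delta^5\le\delta^4$.
\end{proof}

Let $\mathcal L_\delta=\{\lambda\in\delta^3\mathbb Z:0<|\lambda|\le\delta^{-2}\}$.

\begin{lemma}\label{label}
If $U,V$ are transversal, there is $\lambda\in\mathcal L_\delta$ such that the two coordinates of $\lambda\xi(U)+\xi(V)$ have opposite signs and absolute values at least $3\delta^2$.
\end{lemma}
\begin{proof}
Write $u=\xi(U)$ and $v=\xi(V)$, so that $\|u\|\ge\delta/K$. Since $(2u_1+u_2)^2+(u_1+2u_2)^2\ge\|u\|^2$, some $g\in\{(1,-2),(2,-1)\}$ has $|\det(u,g)|\ge\|u\|/\sqrt2$. Put $\lambda_0=-\det(v,g)/\det(u,g)$. Then $\lambda_0u+v=\mu g$ with $\mu=\det(u,v)/\det(u,g)$. As $\delta\le1/(10K^2)$,
\[
|\lambda_0|\le\frac{\sqrt{10}K^2}{\delta}\le\frac{\delta^{-2}}2,\qquad|\mu|\ge\frac{\delta}{\sqrt5K}\ge4\delta^2.
\]
Choose $\lambda\in\mathcal L_\delta$ within $\delta^3$ of $\lambda_0$. This changes each coordinate by at most $K\delta^3\le\delta^2$.
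\end{proof}

\subsection{The measurement matrix}
A \emph{table} is a function $\tau$ from pairs of subsets of $[K]$ to $\bigcup_{\delta\in\Delta}\mathcal L_\delta$. The set $\mathcal T$ of tables has size at most $C_s\eps^{-C_s}$. Set
\[
R=(h-1)K^K+1,\qquad w=\big\lceil eK^K|\mathcal T|^{1/h}\big\rceil,\qquad N=\frac{wK^2}{\kappa},\qquad\alpha=\frac{\kappa}{2K^2}.
\]

Encode the tables by strings $\mathrm{enc}(\tau)\in[w]^R$, any two of which agree in fewer than $h$ places. A greedy choice works: each string excludes at most $\binom Rhw^{R-h}$ strings, and $w^h/\binom Rh\ge(w/(eK^K))^h\ge|\mathcal T|$.

Give each direction $t\in[N]$ a \emph{digit} in $[w]$, using each digit $K^2/\kappa$ times. For $I\subseteq[R]$ with $|I|=h$ and $\bt\in[N]^I$, at most one table $\tau$ has $\mathrm{enc}(\tau)_i$ equal to the digit of $t_i$ for all $i\in I$. Call it $\tau_{I,\bt}$. If there is none, let $\tau_{I,\bt}$ be an arbitrary fixed table.

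Let $\ell\ge4N$ be the least integer with $(\ell^N/4)^R\ge\log_2n$. If $\ell>4N$, then $\ell^N\le e^{1/4}(\ell-1)^N$. So in every case $M=\ell^N$ satisfies
\begin{equation}\label{size}
M^R\le6^R\log_2n+(4N)^{NR}.
\end{equation}
Assign distinct words $Y_1,\dots,Y_n\in\mathcal C^{\otimes R}$ to the columns.

The rows of $A$ are independent copies of a random vector $a\in\R^n$, which is drawn as follows.
\begin{enumerate}
\item Choose, uniformly and independently, a type M or A, a scale $\delta\in\Delta$, subsets $U,V\subseteq[K]$, and a set $I\subseteq[R]$ of size $h$. For $\bt\in[N]^I$ put $\lambda_\bt=\tau_{I,\bt}(U,V)$.
\item Choose independent $\alpha$-random subcubes $\Gamma_1,\dots,\Gamma_R$ of $Z$. Put $\Gamma_i^+=\Gamma_i\cup\bigcup_{t\in[N]}(\Gamma_i+e_t)$, and define
\[
W=\prod_{i=1}^R\Gamma_i^+,\qquad W_\bt=\{\omega\in W:\omega^i\in\Gamma_i+e_{t_i}\text{ for all }i\in I\}.
\]
\item Choose, uniformly and independently, a function $\rho:\F^W\to\{0,1,2\}$, functions $\beta_\bt:\F^{W_\bt}\to\{0,1\}$ for $\bt\in[N]^I$, and a shift $\theta\in[0,2\delta^{-2})$.
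\item For column $j$ write $\rho_j=\rho(Y_j|_W)$ and $b_{j,\bt}=\beta_\bt(Y_j|_{W_\bt})$. If $\rho_j\in\{0,1\}$, set $a_j=\rho_j$. If $\rho_j=2$, set
\[
a_j=\prod_\bt\lambda_\bt^{\,b_{j,\bt}}\ \ \text{(type M)},\qquad a_j=\Big(\theta+\sum_\bt\lambda_\bt b_{j,\bt}\Big)\bmod2\delta^{-2}\ \ \text{(type A)}.
\]
Residues are taken in $[0,2\delta^{-2})$.
\end{enumerate}

We next describe what is required of these rows. For directions $\bt^*\in[N]^R$ and positions $\bp\in[\ell-1]^R$, define a \emph{block} and its lower \emph{faces} by
\[
B=B(\bt^*,\bp)=\prod_{i=1}^R\big(\Lambda(t_i^*,p_i-1)\cup\Lambda(t_i^*,p_i)\big),\qquad F_i=\{\omega\in B:\omega^i\in\Lambda(t_i^*,p_i-1)\}.
\]
Given a list of $K$ words and a set $E\subseteq Z^R$, let $\Pi(E)$ be the partition of $[K]$ in which two indices share a class when their words agree on $E$.

\begin{definition}
A \emph{request} consists of a type and data $\delta,U,V,I$ as in step 1, a choice of $\bt^*$ and $\bp$, and the restrictions to $B$ of a list of $K$ words of $\mathcal C^{\otimes R}$. It must satisfy the following conditions.
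\begin{itemize}
\item The partitions $\Pi(F_i)$, $i\in I$, are all equal to one partition $\Pi^-$.
\item $U$ and $V$ are distinct classes of $\Pi(B)$. If $P\in\Pi^-$ is the class containing $U$, then $V\subseteq P$ for type M and $V\cap P=\emptyset$ for type A.
\item The number $\lambda=\tau_{I,\bt_I^*}(U,V)$ has $|\lambda|\le\delta^{-2}$, where $\bt_I^*=(t_i^*)_{i\in I}$.
\end{itemize}
A row $a$ \emph{serves} the request if, for all columns $j_1,\dots,j_K$ whose words have the given restrictions,
\begin{equation}\label{serve}
(a_{j_1},\dots,a_{j_K})=\begin{cases}\phi\,(\lambda1_U+1_V)\ \text{ for some }\phi\ne0&\text{\rm(type M)},\\ \lambda1_U+1_V+\phi1_P\ \text{ for some }\phi\in[0,2\delta^{-2}]&\text{\rm(type A)}.\end{cases}
\end{equation}
\end{definition}

A request records the words only on $B$, which is a fraction $(2/\ell)^R$ of $Z^R$. In the union bound, this saving cancels the factor $\ell^{-R}$ in the next lemma.

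\begin{lemma}\label{prob}
The random row serves any given request with probability at least $2^{-CK}(\alpha/(4\ell))^R$.
\end{lemma}
\begin{proof}
Step 1 produces the type and the data of the request with probability at least $2^{-CK}2^{-R}$. Assume that it does.

For each pair of indices in different classes of $\Pi(B)$, fix a witness in $B$. There are fewer than $K^2$ witnesses. Expose $\Gamma_1,\dots,\Gamma_R$ in turn. With probability $\alpha/\ell$ we have
\begin{equation}\label{inside}
\Gamma_i\subseteq\Lambda(t_i^*,p_i-1).
\end{equation}
Condition on this event. The $i$th component of each current witness lies in $\Lambda(t_i^*,p_i-1)$ or in $\Lambda(t_i^*,p_i)$. By $(*)$, its possible replacements have density at least $\kappa$ in that layer, and they do not depend on $\Gamma_i$. By Lemma \ref{cube}(ii), the corresponding subcube, $\Gamma_i$ or $\Gamma_i+e_{t_i^*}$, misses them with probability at most $\alpha/\kappa=1/(2K^2)$. So with probability at least $\frac12$ we can move the $i$th components of all witnesses into $\Gamma_i^+$. It follows that, with probability at least $(\alpha/(2\ell))^R$, \eqref{inside} holds for all $i$ and
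\[
W\subseteq B,\qquad\Pi(W)=\Pi(B).
\]
Assume this too. Since $W\subseteq B$, the entries in \eqref{serve} depend on the columns only through the restrictions recorded in the request.

By \eqref{inside}, $\Gamma_i+e_t\subseteq\Lambda(t_i^*,p_i-1)$ for every $t\ne t_i^*$. Thus $\bigcup_{i\in I}F_i$ contains $W\setminus W_{\bt_I^*}$, and it contains $W_\bt$ for every $\bt\ne\bt_I^*$. The words indexed by $P$ agree on this union. This has two consequences. First, for each $\bt\ne\bt_I^*$, the bit given by $\beta_\bt$ is constant on $P$. Second, distinct classes of $\Pi(B)$ inside $P$ have distinct restrictions to $W_{\bt_I^*}$. Hence, with probability at least $2^{-K}$, the bit given by $\beta_{\bt_I^*}$ is $1$ on $U$ and $0$ on $P\setminus U$.

Independently, $\rho$ takes any prescribed values on the classes of $\Pi(B)$ with probability at least $3^{-K}$.

For type M, prescribe $2$ on $U\cup V$ and $0$ elsewhere. Then \eqref{serve} holds, where $\phi\ne0$ is the product over $\bt\ne\bt_I^*$, which is common to all indices in $P$.

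For type A, prescribe $2$ on $P$, $1$ on $V$ and $0$ elsewhere. Let $\phi$ be the residue of $\theta$ plus the common sum over $\bt\ne\bt_I^*$. Given all other choices, $\phi$ is uniform in $[0,2\delta^{-2})$. With probability at least $\frac12$, the number $\phi+\lambda$ also lies in this interval, and then \eqref{serve} holds.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the number of rows.} Every block has $|B|=(2M/\ell)^R$ points. The number of requests is at most
\[
2^{CK}(2N\ell)^R\,2^{K|B|}\le2^{CK|B|},
\]
since $R\log_2(2N\ell)\le R\cdot2M/\ell\le|B|$. By Lemma \ref{prob} and the union bound, there is a matrix $A$ in which every request is served by some row, and whose number of rows is
\[
m\le2^{CK}(4\ell/\alpha)^R|B|=2^{CK}(8M/\alpha)^R\le2^{CK}(CK^2)^R\big(\log n+(4N)^{NR}\big).
\]
The last step uses \eqref{size}. We have $(CK^2)^R\le CK^2C_s^{h-1}$. Also $N\le C_s\eps^{-C_s/h}$, $R\le hK^K$ and $(4N)^{NR}\le\exp(4N^2R)$. So $m$ obeys the stated bound.

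It remains to show that $A$ is $\eps$-accurate. Let $x,x'$ be unit vectors supported on a common set of $K$ columns, which we identify with $[K]$, and let $\|x-x'\|>\eps$. We will find a row with
\begin{equation}\label{goal}
\langle a,x\rangle\langle a,x'\rangle<0.
\end{equation}

\emph{Step 2: reduction to $\langle x,x'\rangle\ge0$.} If $\langle x,x'\rangle<0$, write $x'=x\cos\psi+x''\sin\psi$, where $\psi\in(\pi/2,\pi]$ and $x''\perp x$ is a unit vector in $\R^K$. A row satisfying \eqref{goal} for $(x,x'')$ also satisfies it for $(x,x')$. So assume $\langle x,x'\rangle\ge0$.

Choose $\delta$ as in \eqref{gap}. By Lagrange's identity,
\[
\sum_{j<j'}[\{j\},\{j'\}]^2=1-\langle x,x'\rangle^2\ge1-\langle x,x'\rangle>\eps^2/2.
\]
One of these determinants exceeds $\eps/K\ge\delta$ in absolute value, so the partition into singletons is rich. Let $\tau$ be a table that assigns to each transversal pair the number given by Lemma \ref{label}.

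\emph{Step 3: choice of directions.} Fix a witness in $Z^R$ for each pair of the $K$ words. For $i=1,\dots,R$, apply $(*)$ with $\Lambda=Z$ to the $i$th component of each witness. By Lemma \ref{cube}(iii), fewer than $K^2\ell/\kappa$ layers miss one of the resulting sets. Exactly $K^2\ell/\kappa$ layers have a direction with digit $\mathrm{enc}(\tau)_i$. So one of these layers, say $\Lambda(t_i^*,q_i)$, meets all the sets. Move the $i$th components of the witnesses into it.

At the end, the $K$ words are distinct on $\prod_i\Lambda(t_i^*,q_i)$. Lemma \ref{code}(i) forces $q_i\ne0$ for all $i$. Hence $\Pi(B(\bt^*,\mathbf q))$ is defined and rich. By the choice of digits, $\tau_{I,\bt_I^*}=\tau$ for every $I$ of size $h$.

\emph{Step 4: the first rich block.} Among all $\bp\in[\ell-1]^R$ for which $\Pi(B(\bt^*,\bp))$ is rich, choose one minimizing $\sum_ip_i$. Call its block $B$. No $\Pi(F_i)$ is rich. Indeed, if $p_i=1$, all words vanish on $F_i$ and $\Pi(F_i)$ has a single class. If $p_i>1$, then $F_i$ lies in the block obtained by lowering $p_i$ by one. The partition of that block refines $\Pi(F_i)$ and is not rich.

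There are at most $K^K$ partitions of $[K]$. By the choice of $R$, there is a set $I$ of $h$ indices for which the $\Pi(F_i)$ are all equal to one partition $\Pi^-$.

\emph{Step 5: separation.} Apply Lemma \ref{growth} to $\Pi^-$ and $\Pi^+=\Pi(B)$. It gives $U,V,P$ and a type. These complete a request, with $\lambda=\tau(U,V)\in\mathcal L_\delta$. For a row $a$ serving it, the vector $(\langle a,x\rangle,\langle a,x'\rangle)$ equals
\[
\phi\,(\lambda\xi(U)+\xi(V))\ \ \text{(type M)}\qquad\text{or}\qquad\lambda\xi(U)+\xi(V)+\phi\,\xi(P)\ \ \text{(type A)}.
\]
In the first case $\phi\ne0$. In the second, $\|\phi\,\xi(P)\|\le2\delta^2$. In both cases Lemma \ref{label} gives \eqref{goal}.
\end{proof}

Combine Corollary \ref{cor} with the lower bound $\Omega(s\log(n/s))$ of \cite{ABK17}. For all $s\ge2$ and $0<\eps\le c$, we obtain
\[
cs\le\liminf_{n\to\infty}\frac{m^*(\Sigma_s^n,\eps)}{\log n}\le\limsup_{n\to\infty}\frac{m^*(\Sigma_s^n,\eps)}{\log n}\le2^{Cs}.
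\]
In particular, with only $2^{Cs}\log n$ rows, the worst-case error tends to zero as $n\to\infty$. The best previous bound on the upper limit was $\mathcal O(s/\eps)$. For Gaussian matrices, and for every other ensemble with i.i.d.\ entries, the factor $1/\eps$ cannot be removed.

\begin{proposition}\label{iid}
Let $n\ge s\ge2$ and $0<\eps\le\frac12$, and let $A$ have i.i.d.\ entries with any law. If $m\le(\log n)/(8\eps)$, then $A$ is $\eps$-accurate for $\Sigma_s^n$ with probability at most $\exp(-\lfloor n/2\rfloor/\sqrt n)$.
\end{proposition}
\begin{proof}
Let $b=\lfloor1/\eps\rfloor$ and $\psi_i=\frac12+2i\eps\in(0,\pi)$ for $0\le i\le b$. Consecutive points $(\cos\psi_i,\sin\psi_i)$ are at distance $2\sin\eps>\eps$. The sign of $a_1\cos\psi+a_2\sin\psi$ is monotone on $(0,\pi)$. So some consecutive pair is separated by a random row with probability at most $1/b$. With probability at least $(1-1/b)^m\ge e^{-4\eps m}\ge n^{-1/2}$, no row separates this pair. Placing it on $\lfloor n/2\rfloor$ disjoint pairs of columns gives independent trials.
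\end{proof}

\section{Analysis of the Generative Prior}
We now show that Theorem \ref{main} has no analogue for general Lipschitz generators. This holds even if the matrix is only required to succeed on one signal at a time.

\begin{theorem}\label{gen}
There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge1$, $Lr\ge C_0$, $(Lr)^{-k/8}\le\eps\le c_0$ and $n\ge k\log(Lr/\eps)$. Then there is an $L$-Lipschitz generator $G:\R^k\to\mathcal S^{n-1}$ such that any deterministic or random $A\in\R^{m\times n}$ and any decoder $\hat x=\hat x(A,\sign(Ax))$ with
\[
\mathbb P\big[\|\hat x-x\|\le\eps\big]\ge\tfrac12\qquad\text{for every }x\in G(\mathcal B_2^k(r))
\]
satisfy
\[
m\ge c_0\,\frac k\eps\log\frac{Lr}\eps.
\]
\end{theorem}

The range of $G$ will contain many clusters of diameter about $\eps$. Each cluster has large entropy, and their centers are spread so that no hyperplane passes close to many of them.

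\begin{lemma}\label{centers}
Let $d\ge3$ and $\eta\in(0,1]$. There are $v_1,\dots,v_{N_1}\in\mathcal S^{d-1}$, with $N_1\le Cd/\eta^2$, such that for all $a\in\mathcal S^{d-1}$, $b\in\R$ and $t\ge\eta$,
\[
\big|\{i:|\langle a,v_i\rangle+b|\le t/\sqrt d\}\big|\le2tN_1.
\]
\end{lemma}
\begin{proof}
For $v$ uniform on $\mathcal S^{d-1}$, the density of $\sqrt d\langle a,v\rangle$ is at most $1/\sqrt{2\pi}$. So the slab in question has measure at most $t$. Draw the $v_i$ independently and uniformly. For a class of sets with VC dimension $D$, the expected maximal difference between empirical and true measure is at most $C\sqrt{D/N_1}$ \cite[Theorem 8.3.23]{Ver18}. Halfspaces have VC dimension $d+1$, and a slab is the difference of two nested halfspaces. So for $N_1=\lceil Cd/\eta^2\rceil$, some sample has error at most $\eta$ on all slabs.
\end{proof}

\begin{lemma}\label{entropy}
Take these $v_i$. Let $i$ be uniform in $[N_1]$, and let $u$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. For every $a\in\R^d$ and $b\in\R$, the conditional entropy satisfies
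\[
H\big(\sign(\langle a,v_i+\eta u\rangle+b)\,\big|\,i\big)\le C\eta.
\]
\end{lemma}
\begin{proof}
The case $a=0$ is trivial, so scale to $\|a\|=1$. Put $D_i=\sqrt d\,|\langle a,v_i\rangle+b|/\eta$. We have $\mathbb E\langle a,u\rangle^2=1/d$. So, given $i$, the sign differs from $\sign(\langle a,v_i\rangle+b)$ with probability at most $D_i^{-2}$. The binary entropy of $p$ is at most $Cp^{3/4}$. Lemma \ref{centers} gives $\mathbb P[D_i\le t]\le2\eta t$ for $t\ge1$. Therefore the conditional entropy is at most
\[
C\,\mathbb E\min\{1,D_i^{-3/2}\}\le C\Big(2\eta+\sum_{j\ge0}2^{-3j/2}\cdot2^{j+2}\eta\Big)\le C\eta.\qedhere
\]
\end{proof}

We interpolate this finite family by a Lipschitz map, in the spirit of \cite{KKP19,LS20}. We pass from affine to linear hyperplanes by the standard lifting, which is also used in \cite{CMY26}.

\begin{proof}[Proof of Theorem \ref{gen}]
Set $\eta=10\eps$ and $d=\lfloor\frac k4\log\frac{Lr}\eps\rfloor$. For suitable $c_0$ and $C_0$ we have $\eta\le1$ and $100\le d<n$. Define
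\[
\Phi(g)=\frac{(g,1,0,\dots,0)}{\sqrt{1+\|g\|^2}}\in\mathcal S^{n-1},\qquad g\in\R^d.
\]
This map is $1$-Lipschitz, because it is an isometric embedding followed by the projection onto the unit ball. Suppose $\|g\|,\|g'\|\le2$, and let $x=\Phi(g)$ and $x'=\Phi(g')$. Then $x_{d+1}\ge1/\sqrt5$ and
\[
x_{d+1}(g-g')=(x_{[d]}-x_{[d]}')-(x_{d+1}-x_{d+1}')\,g'.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{lift}
\|g-g'\|\le5\|\Phi(g)-\Phi(g')\|.
\end{equation}

\emph{The generator.} By a volume argument, a ball of radius $\varrho$ in $\R^k$ contains $T$ disjoint open balls of radius $\varrho/(4T^{1/k})$. Choose disjoint balls in $\mathcal B_2^k(r)$ with centers $z_i$, $i\in[N_1]$, and radius $\varrho_1=r/(4N_1^{1/k})$. Inside the ball of radius $\varrho_1/2$ about $z_i$, choose disjoint balls with centers $z_{i,u}$, $u\in\{\pm d^{-1/2}\}^d$, and radius $\varrho_2=\varrho_1/(8\cdot2^{d/k})$. Put
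\[
g(z)=\sum_i\min\Big\{1,\,2\Big(1-\frac{\|z-z_i\|}{\varrho_1}\Big)_+\Big\}v_i+\eta\sum_{i,u}\Big(1-\frac{\|z-z_{i,u}\|}{\varrho_2}\Big)_+u,
\]
and $G=\Phi\circ g$. Then $G(z_{i,u})=\Phi(v_i+\eta u)$. Within each sum the terms are nonzero on disjoint balls, so $G$ has Lipschitz constant at most
\[
\frac2{\varrho_1}+\frac\eta{\varrho_2}=\frac{N_1^{1/k}}r\big(8+32\,\eta\,2^{d/k}\big).
\]
We have $\eta\,2^{d/k}\le10\eps(Lr/\eps)^{1/4}\le10(Lr)^{1/4}$. The assumption $\eps\ge(Lr)^{-k/8}$ gives $N_1\le Ck^2(Lr)^{k/4}\log(Lr)$, so $N_1^{1/k}\le C(Lr)^{1/4}\log(Lr)$. The Lipschitz constant is thus at most $C(Lr)^{1/2}\log(Lr)/r$. This is at most $L$ when $C_0$ is large.

\emph{The lower bound.} Draw $(i,u)$ uniformly and independently of $A$. Let $x=G(z_{i,u})$ and $y=\sign(Ax)$. Given $A$, every coordinate of $y$ has the form treated in Lemma \ref{entropy}. Hence the conditional mutual information satisfies
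\begin{equation}\label{upper}
I(u;y\mid A,i)\le H(y\mid A,i)\le C\eta m.
\end{equation}
Let $\mathcal U$ be the set of $u'$ with $\|G(z_{i,u'})-\hat x\|\le\eps$. It is determined by $(A,y,i)$, and it contains $u$ with probability at least $\frac12$. By \eqref{lift}, any two elements of $\mathcal U$ are at distance at most $10\eps/\eta=1$. They therefore differ in at most $d/4$ coordinates, and Hoeffding's inequality gives $|\mathcal U|\le2^de^{-d/8}$. Conditioning on whether $u\in\mathcal U$, as in Fano's inequality, yields
\[
H(u\mid A,y,i)\le\log2+d\log2-d/16.
\]
So $I(u;y\mid A,i)\ge d/16-\log2\ge d/32$. With \eqref{upper}, this gives $m\ge cd/\eps$.
\end{proof}

Theorem 1 of \cite{LGTS20} gives the matching upper bound. It states that for any $L$-Lipschitz $G$ with $G(\mathcal B_2^k(r))\subseteq\mathcal S^{n-1}$, a standard Gaussian matrix with $m\ge C\frac k\eps\log\frac{Lr}{\eps^2}$ rows is $\eps$-accurate for $G(\mathcal B_2^k(r))$ with probability at least $1-e^{-c\eps m}$. In the range of Theorem \ref{gen} we conclude that
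\[
\max_G\ m^*\big(G(\mathcal B_2^k(r)),\eps\big)=\Theta\Big(\frac k\eps\log\frac{Lr}\eps\Big),
\]
where the maximum is over all such generators. The earlier lower bound in \cite{LGTS20} uses a generator of group-sparse vectors. Corollary \ref{cor} shows that this route is limited: when the sparsity is bounded, the cost of locating the support does not multiply with $1/\eps$.

\section{Conclusion}
Whether complexity and accuracy multiply in binary compressive sampling depends on the prior. For Lipschitz generators they multiply in the worst case, and Gaussian matrices are optimal up to a constant among all non-adaptive designs. For signals of fixed sparsity they add, and Gaussian matrices lose a factor of order $1/\eps$ in high dimension.

The sparse result is an existence theorem for exact measurements, and we make no claim of robustness to noise or sign flips. Its coefficient $2^{\mathcal O(s)}$ and its additive term are far above the known lower bounds $s$ and $s/\eps$. The main open questions are whether the coefficient can be made polynomial in $s$, and whether the product $\frac s\eps\log\frac ns$ becomes necessary when $s$ is a power of $n$.

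\end{document}
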